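\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ph}{\mathcal{P}_h}
\newcommand{\Qh}{\mathcal{Q}_h}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\grad}{\mathbf{grad}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Proof of the Hiptmair--Xu Decomposition for $B$-Splines:\\
The case of quasi-uniform meshes on the square and the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the discrete regular decomposition of
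El Akri, Jbilou and Ratnani \cite{EJR} for the spline subspaces of
$\bm H(\curl,\Omega)$ and $\bm H(\dv,\Omega)$ on the unit square and cube.
We extend a spline field to the torus, split each of its Fourier coefficients
into two orthogonal parts, and fold the result back by an explicit univariate
formula. No regular decomposition, potential operator, exactness theorem or
multivariate approximation theorem is assumed. For fixed degrees, locally stable
projectors and quasi-uniform meshes, with natural or essential conditions on the
whole boundary, the estimate is uniform in the mesh size and in the coefficient
$\tau>0$ of the mass term. The condition number bounds for the auxiliary space
preconditioners with Jacobi smoothing follow. An example shows that
quasi-uniformity, which is used implicitly in \cite{EJR}, cannot be dropped.
\end{abstract}

\section{Introduction}

{\em Isogeometric Analysis} (IgA) discretizes partial differential equations
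with the splines of computer-aided design \cite{HCB,BBSV}. For vector fields it
provides tensor-product spaces that form a discrete de Rham complex \cite{BRSV}.
As with finite elements, the resulting matrices are ill-conditioned on fine
meshes, and iterative solvers need a preconditioner.

Our model problems are
\[
\curl\curl\bm u+\tau\bm u=\bm f
\qquad\text{and}\qquad
-\grad\dv\bm u+\tau\bm u=\bm f
\qquad\text{in }\Omega=(0,1)^d,
\]
where $d\in\{2,3\}$ and $\tau>0$. The boundary conditions are homogeneous, and
either natural or essential on all of $\partial\Omega$. With $\D=\curl$ or
$\D=\dv$, the energy norm is
\[
\|\bm u\|_{A_\D}^2=\|\D\bm u\|_{L^2(\Omega)}^2+\tau\|\bm u\|_{L^2(\Omega)}^2 .
\]

The {\em Auxiliary Space Preconditioning} (ASP) method of Hiptmair and Xu
\cite{HX} deals with the large kernel of $\D$ by splitting a discrete field into
an $H^1$-conforming part, the derivative of a potential, and a remainder that a
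smoother can handle. The main theorem of El Akri, Jbilou and Ratnani
\cite[Theorem 3.7]{EJR} is such a splitting for splines. Their proof combines
a continuous regular decomposition, the exactness of the spline complex, and
the multivariate error estimates of \cite{BRSV}.

The difficult ingredient is the first one, since the regular part must be stable
in $L^2$ and $H^1$ at once and, in the essential case, all of its components
must vanish on the boundary. Such results are proved on Lipschitz domains with
the help of Sobolev extension theorems and regular potentials; see
\cite{PZ,HX} and the review \cite{HP}. The shortest derivation of a
Hiptmair--Xu decomposition known to us is that of Gopalakrishnan, Neum\"uller
and Vassilevski \cite[Lemma 3.4]{GNV}, for simplicial elements. It rests on the
mapping properties of the regularized Poincar\'e operators, established in
\cite{CM} by pseudodifferential calculus. It imposes no boundary conditions, and
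its estimate is uniform only for bounded $\tau$.

In this paper these tools are replaced by one univariate statement,
Lemma \ref{lem:fold}, whose proof consists of the chain rule and the identities
$1-3+2=1+3-4=0$. It provides an extension $E$ to the torus and a left inverse
$R$, both commuting with the differential operators, such that $R$ sends
{\em every} periodic $H^1$ field to an $H^1$ field with the required boundary
values. If $\Pi_h$ is the spline projector, then
\[
\bm u_h=\Pi_hR\,(E\bm u_h),
\]
and it remains to split $E\bm u_h$, one Fourier coefficient at a time. Beyond
basic analysis, the proof of the decomposition quotes only the $L^2$-stability
of univariate $B$-splines.

Several of the ideas are borrowed. The combination of reflections in $R$ is the
device of Lichtenstein and Hestenes \cite{Lich,Hes}. Hiptmair, Li and Zou
\cite{HLZ} extend differential forms by weighted reflections and then obtain
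regular decompositions from the whole space; see also \cite{Licht}. Extension by
zero followed by a correction from the exterior is the usual treatment of
essential conditions \cite{PZ,HP}. Tensor products of commuting univariate
operators underlie the spline projectors of \cite{BRSV}, and Hu and Li \cite{HL}
tensorize a univariate homotopy to construct discrete potentials on the cube.
Our last step, which projects both terms of a splitting and approximates the
regular one, follows \cite{HX,GNV}. The contribution here is the explicit pair
$(E,R)$, and the observation that it makes the whole argument elementary.

Section \ref{sec:prelim} fixes the notation and collects the elementary facts
that we need. Section \ref{sec:asp} proves the decomposition and applies it to
the preconditioners. The constants depend on the degrees, on the local stability
of the projectors, and on the ratios of the element lengths.
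Section \ref{sec:example} shows that the last dependence is unavoidable, and
Section \ref{sec:concl} contains closing comments.

\begin{remark}
The standing hypothesis of \cite{EJR} is that each univariate mesh is locally
quasi-uniform. The proof given there also uses global quasi-uniformity, for
instance in the inverse inequality \cite[(11)]{EJR}. We work under the standing
hypothesis and display the dependence on $\rho=h/h_{\min}$. Bounded $\rho$ gives
the theorem of \cite{EJR}. Without a bound on $\rho$ its estimate fails, by
Proposition \ref{prop:example}.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

This section describes how univariate operators act on fields, recalls the
abstract ASP estimate, and introduces the spline spaces. The three lemmas are
standard, and we include their proofs. We write $A\lesssim B$ if $A\le CB$ with
$C$ depending only on the spline degrees and on the constants $\theta$, $m$,
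$C_{\mathcal P}$ of Subsection \ref{sub:iga}.

\subsection{Functional Spaces: Notation and Results}

The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the $L^2$ and $H^1$ norms over
the domain of the function. Let $\T=\mathbb R/2\mathbb Z$, identified with
$(-1,1]$, and set
\[
H(\T)=H^1(\T),\qquad
H(0,1)=\begin{cases}H^1(0,1)&\text{in the natural case},\\
H^1_0(0,1)&\text{in the essential case}.\end{cases}
\]
The letters $J,J'$ stand for $(0,1)$ or $\T$.

As in \cite{EJR}, $\D^-$ is the operator that precedes $\D$ in the de Rham
complex, so that $\D\D^-=0$. For $d=2$, the curl of a vector is
$\partial_1u_2-\partial_2u_1$ and the curl of a scalar is
$(\partial_2\psi,-\partial_1\psi)$. Table \ref{tab} assigns a {\em type}
$I\subset\{1,\dots,d\}$ to each component of a potential $\bm\psi$, of a field
$\bm u$, and of $\D\bm u$. In every row the following rule holds:
\begin{equation}\label{eq:rule}
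\parbox{0.82\textwidth}{$\D$ and $\D^-$ apply $\partial_j$ to a component of
type $I$ only if $j\notin I$, and the result enters, with a sign, the component
of type $I\cup\{j\}$.}
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|ccc}
$d$&$\D$&$\D^-$&$\bm\psi$&$\bm u$&$\D\bm u$\\ \hline
$3$&$\curl$&$\grad$&$\emptyset$&$\{i\}$&$\{i\}^c$\\
$3$&$\dv$&$\curl$&$\{i\}$&$\{i\}^c$&$\{1,2,3\}$\\
$2$&$\curl$&$\grad$&$\emptyset$&$\{i\}$&$\{1,2\}$\\
$2$&$\dv$&$\curl$&$\emptyset$&$\{i\}^c$&$\{1,2\}$
\end{tabular}
\caption{The type of a scalar, or of the $i$-th component of a vector.}
\label{tab}
\end{table}

A function on $J^d$ is {\em regular in $x_j$} if it belongs to
$L^2(J^{d-1};H(J))$, with $x_j$ as the inner variable. A scalar or vector field
is {\em admissible} if each component of type $I$ is regular in all $x_j$ with
$j\notin I$. We denote by $\bm X(J^d)$ the fields whose components are regular
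in all variables. These are the fields with components in $H^1(\T^d)$,
$H^1(\Omega)$ or $H^1_0(\Omega)$, according to the case.

A {\em commuting pair} from $J$ to $J'$ consists of bounded operators
$T_0,T_1:L^2(J)\to L^2(J')$ such that
\[
T_0v\in H(J')\quad\text{and}\quad(T_0v)'=T_1v'\qquad\text{for all }v\in H(J).
\]
In particular $T_0$ is bounded from $H(J)$ to $H(J')$. The {\em tensorization}
$T$ acts on a component of type $I$ by $T_1$ in the variables $x_j$, $j\in I$,
and by $T_0$ in the others. A different pair may be used in each variable.

\begin{lemma}\label{lem:tensor}
If the univariate operators have $L^2$ norms at most $M$, then
$\|T\bm v\|\le M^d\|\bm v\|$. Moreover, $T$ preserves admissibility, and
$\D T=T\D$ and $\D^-T=T\D^-$ on admissible fields. If $T_1$ is also bounded from
$H(J)$ to $H(J')$, then $T$ is bounded from $\bm X(J^d)$ to $\bm X(J'^d)$ in the
$H^1$ norm.
\end{lemma}

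\begin{proof}
The $L^2$ bound follows from Fubini's theorem. An $L^2$-bounded operator acting
in a variable other than $x_j$ preserves regularity in $x_j$ and commutes with
$\partial_j$: this is clear for finite sums of products of univariate functions,
and these are dense. So only the factor acting in $x_j$ matters. If $j\notin I$,
this factor is $T_0$, which preserves regularity and satisfies
$\partial_jT_0=T_1\partial_j$. By \eqref{eq:rule}, this proves the second
assertion. Under the last hypothesis, the factor acting in $x_j$ is bounded from
$H(J)$ to $H(J')$ for every $j$, which proves the third.
\end{proof}

On the torus, the Helmholtz decomposition is a computation in $\mathbb C^d$.

\begin{lemma}\label{lem:fourier}
Every admissible field $\bm u$ on $\T^d$ with zero mean can be written as
$\bm u=\bm\varphi+\D^-\bm\psi$, where $\bm\varphi,\bm\psi\in\bm X(\T^d)$ and
\[
\|\bm\varphi\|+\|\bm\psi\|_1\lesssim\|\bm u\|,\qquad
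\|\bm\varphi\|_1\lesssim\|\D\bm u\|.
\]
\end{lemma}

\begin{proof}
Write $\bm u=\sum a_ke^{\mathrm ik\cdot x}$ over
$k\in\pi\mathbb Z^d\setminus\{0\}$. Let $a_k^\parallel$ and $a_k^\perp$ be the
parts of $a_k$ parallel and orthogonal to $k$, and define Fourier coefficients by
\[
\varphi_k=a_k^\perp,\quad\psi_k=-\frac{\mathrm i\,k\cdot a_k}{|k|^2}
\quad(\D=\curl),\qquad\quad
\varphi_k=a_k^\parallel,\quad\psi_k=\frac{\mathrm i\,k\times a_k}{|k|^2}
\quad(\D=\dv).
\]
For $d=2$, read $k\times a=k_1a_2-k_2a_1$. In both cases $\D^-\bm\psi$ has the
coefficients $a_k-\varphi_k$, and $|\varphi_k|^2+|k|^2|\psi_k|^2=|a_k|^2$. The
$k$-th coefficient of $\D\bm u$ has modulus $|k||\varphi_k|$. Since $|k|\ge\pi$,
Parseval's identity gives the estimates. The formulas preserve the symmetry
$a_{-k}=\overline{a_k}$, so the fields are real.
\end{proof}

\subsection{Auxiliary Space Preconditioning (ASP) Method}

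The following abstract result \cite[Theorem 2.2]{HX} is used only in
Subsection \ref{sub:prec}. Let $V,W_0,\dots,W_N$ be finite-dimensional spaces
with inner products $a,a_0,\dots,a_N$ and Gram matrices $A,A_0,\dots,A_N$. Let
$\pi_i:W_i\to V$ be linear maps, identified with their matrices. The smoother is
the term with $W_0=V$ and $\pi_0=\mathrm{id}$.

\begin{theorem}\label{th:abstract}
Suppose that
\begin{itemize}
\item[(i)] $a(\pi_iw,\pi_iw)\le\beta_i\,a_i(w,w)$ for all $i$ and all $w\in W_i$;
\item[(ii)] every $v\in V$ is a sum $\sum_i\pi_iw_i$ with
$\sum_ia_i(w_i,w_i)\le\eta\,a(v,v)$.
\end{itemize}
Then, for $B=\sum_i\pi_iA_i^{-1}\pi_i^T$, the spectral condition number satisfies
$\kappa(BA)\le\eta\sum_i\beta_i$.
\end{theorem}

\subsection{IsoGeometric Spaces}\label{sub:iga}

In each direction we fix a degree $p\ge1$ and an open knot vector on $[0,1]$
whose interior knots have multiplicity at most $p$. These data may differ from
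one direction to another. The lengths of adjacent elements have ratio at most
$\theta$. We denote by $h$ and $h_{\min}$ the largest and the smallest element
length over all directions, and put $\rho=h/h_{\min}$.

Let $B_1,\dots,B_n$ be the $B$-splines of degree $p$. They sum to one, and
$B_1$, $B_n$ are supported in the first and the last element. Let $\Sp$ be the
intersection of their span with $H(0,1)$; in the essential case it is spanned by
$B_2,\dots,B_{n-1}$. In both cases let
$\Sp^-=\operatorname{span}\{B_1',\dots,B_n'\}$, the spline space of degree $p-1$
and dimension $n-1$.

The spaces $\bm V_h(\D,\Omega)$ and $V_h(\D^-,\Omega)$ consist of the fields and
the potentials whose component of type $I$ lies in the tensor product with factor
$\Sp^-$ for $j\in I$ and $\Sp$ for $j\notin I$. Their elements are admissible.
We also set $\bm X_h(\Omega)=(\Sp\otimes\dots\otimes\Sp)^d\subset\bm X(\Omega)$.
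These are the spaces of \cite{EJR}.

As in that paper, $\Ph$ is any {\em locally stable} projector onto $\Sp$:
\begin{equation}\label{eq:local}
\|\Ph v\|_{L^2(K)}\le C_{\mathcal P}\|v\|_{L^2(\widetilde K)}
\qquad\text{for every element }K.
\end{equation}
Here $\widetilde K$ is the closed interval formed by the elements at most $m$
steps from $K$, for a fixed $m$. The usual spline quasi-interpolants are examples
\cite{BRSV,BBSV}. By density, $\Ph$ is defined and bounded on $L^2(0,1)$. With
$\bar v=\int_0^1v$, the histopolation operator is
\begin{equation}\label{eq:Q}
\Qh v=\bar v+\frac{d}{dx}\,\Ph\int_0^x(v-\bar v).
\end{equation}
In the natural case the two terms containing $\bar v$ cancel, and this is the
formula of \cite{EJR}. In the essential case it is defined there for $\bar v=0$,
and \eqref{eq:Q} is the only linear extension that reproduces constants. If
$v\in\Sp^-$, the integral in \eqref{eq:Q} lies in $\Sp$. Hence $\Qh$ is a
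projector onto $\Sp^-$.

\begin{lemma}\label{lem:proj}
$(\Ph,\Qh)$ is a commuting pair with $L^2$ norms $\lesssim1$, and
$\|v-\Ph v\|\lesssim h\|v'\|$ for $v\in H(0,1)$.
\end{lemma}

\begin{proof}
Let $v\in H(0,1)$ and fix $K$. Put $c=v(x_0)$, where $x_0\in\widetilde K$ is
chosen in $\{0,1\}$ if possible. Some element of $\Sp$ equals $c$ on
$\widetilde K$: take $c$ itself if it lies in $\Sp$, and $c(1-B_1-B_n)$
otherwise, since $\widetilde K$ then contains neither $0$ nor $1$. Applying
\eqref{eq:local} to the difference between $v$ and this element gives
\[
\|\Ph v-c\|_{L^2(K)}\lesssim\|v-c\|_{L^2(\widetilde K)}
\le|\widetilde K|\,\|v'\|_{L^2(\widetilde K)}
\lesssim|K|\,\|v'\|_{L^2(\widetilde K)}.
\]
Use the triangle inequality, and the inverse inequality for the polynomial
$\Ph v-c$ on $K$. After squaring and summing over $K$, we get
$\|v-\Ph v\|\lesssim h\|v'\|$ and $\|(\Ph v)'\|\lesssim\|v'\|$. The second bound
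shows that $\Qh$ is bounded in $L^2$. Finally, the affine function $l$ that agrees
with $v$ at $0$ and $1$ lies in $\Sp$, so
$\Qh v'=l'+(\Ph(v-l))'=(\Ph v)'$.
\end{proof}

The tensorization of $(\Ph,\Qh)$ gives the projectors $\Pi_h^\D$ and
$\Pi_h^{\D^-}$ onto $\bm V_h(\D,\Omega)$ and $V_h(\D^-,\Omega)$. The scalar
projector $\Pi_h^{\grad}=\Ph\otimes\dots\otimes\Ph$ will also be applied to
vectors, component by component. For $\bm v\in\bm X(\Omega)$ it satisfies
\begin{equation}\label{eq:approx}
\|\Pi_h^{\grad}\bm v\|\lesssim\|\bm v\|,\qquad
\|\Pi_h^{\grad}\bm v\|_1\lesssim\|\bm v\|_1,\qquad
\|\bm v-\Pi_h^{\grad}\bm v\|\lesssim h\|\bm v\|_1 .
\end{equation}
The first two bounds come from Lemma \ref{lem:tensor} with $\D^-=\grad$. The
third comes from Lemma \ref{lem:proj} and the identity
$\mathrm{id}-P_1\cdots P_d=\sum_jP_1\cdots P_{j-1}(\mathrm{id}-P_j)$, where $P_j$
is $\Ph$ acting in $x_j$.

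\section{Auxiliary Space Preconditioners}\label{sec:asp}

Subsection \ref{sub:dec} constructs $E$ and $R$ and proves the decomposition.
Subsection \ref{sub:prec} deduces the bounds for the preconditioners. The
assumptions of Subsection \ref{sub:iga} are in force throughout.

\subsection{Discrete Decompositions}\label{sub:dec}

The next lemma is the key step. Its operators do not depend on the mesh.

\begin{lemma}[Folding]\label{lem:fold}
There are commuting pairs $(E_0,E_1)$ from $(0,1)$ to $\T$ and $(R_0,R_1)$ from
$\T$ to $(0,1)$ such that
\begin{itemize}
\item[(i)] $R_0E_0=R_1E_1=\mathrm{id}$;
\item[(ii)] $R_1$ is bounded from $H(\T)$ to $H(0,1)$;
\item[(iii)] one of $E_0$, $E_1$ takes its values in the functions of zero mean.
\end{itemize}
\end{lemma}

\begin{proof}
In the natural case, let $E_0$ be the even extension, $E_1$ the odd extension,
and $R_0=R_1$ the restriction to $(0,1)$. All the properties are immediate.

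In the essential case, let $E_1$ be the extension by zero and
$E_0v=E_1v-\frac12\int_0^1v$. This pair commutes because the functions of
$H(0,1)$ vanish at $0$ and $1$, and $E_0v$ has zero mean. The polynomial
$g(x)=2x-3x^2+2x^3$ satisfies
\[
g(0)=0,\qquad g(1)=1,\qquad g'(0)=g'(1)=2,\qquad g'\ge\tfrac12,
\]
so it is a diffeomorphism of $[0,1]$. For $x\in[0,1]$ define
\begin{align*}
R_0v(x)&=v(x)-3v(-x)+2v(-g(x)),\\
R_1v(x)&=v(x)+3v(-x)-2g'(x)\,v(-g(x)).
\end{align*}
By a change of variables and the chain rule, both operators are bounded in $L^2$
and in $H^1$, and $(R_0v)'=R_1v'$. If $x\in\{0,1\}$, then $x$, $-x$ and $-g(x)$
are the same point of $\T$. Since $1-3+2=1+3-4=0$, both operators map $H^1(\T)$
into $H^1_0(0,1)$. Finally, both reduce to the restriction on functions that
vanish on $(-1,0)$, and $R_0$ annihilates constants. This gives (i).
\end{proof}

To state the theorem, let $\{\bm v_r\}$ be the basis of $\bm V_h(\D,\Omega)$
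formed by tensor-product $B$-splines times coordinate vectors. The energy of the
Jacobi smoother is
\[
s(\bm w_h,\bm w_h)=\sum_rc_r^2\|\bm v_r\|_{A_\D}^2,\qquad
\bm w_h=\sum_rc_r\bm v_r .
\]
It does not depend on the scaling of the basis, so the Curry--Schoenberg
normalization of \cite{EJR} gives the same form.

De Boor's stability theorem \cite[Chapter 5, \S4]{DL} states that the univariate
$B$-splines $N_i$ of degree $q$ on any knot vector satisfy
$\sum_ic_i^2\int N_i\le C_q\|\sum_ic_iN_i\|^2$. As $0\le N_i\le1$, their Gram
matrix $G$ satisfies $\operatorname{diag}G\le C_qG$ in the sense of quadratic
forms. Such inequalities pass to Kronecker products. Together with the inverse
inequality for polynomials on each element, this gives
\begin{equation}\label{eq:basis}
h_{\min}^2\sum_rc_r^2\|\D\bm v_r\|^2\lesssim\sum_rc_r^2\|\bm v_r\|^2
\lesssim\|\bm w_h\|^2 .
\end{equation}

\begin{theorem}[Hiptmair--Xu decomposition]\label{th:main}
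Let $d\in\{2,3\}$ and $\D\in\{\curl,\dv\}$, with natural or essential boundary
conditions. Every $\bm u_h\in\bm V_h(\D,\Omega)$ can be written as
\begin{equation}\label{eq:dec}
\bm u_h=\bm w_h+\Pi_h^\D\bm\varphi_h+\D^-\bm\phi_h,
\end{equation}
where $\bm w_h\in\bm V_h(\D,\Omega)$, $\bm\varphi_h\in\bm X_h(\Omega)$ and
$\bm\phi_h\in V_h(\D^-,\Omega)$ satisfy
\begin{equation}\label{eq:two}
\|\bm w_h\|+\|\bm\varphi_h\|+\|\D^-\bm\phi_h\|\lesssim\|\bm u_h\|,\qquad
h^{-1}\|\bm w_h\|+\|\bm\varphi_h\|_1\lesssim\|\D\bm u_h\|.
\end{equation}
Consequently, for all $\tau>0$,
\begin{equation}\label{eq:main}
s(\bm w_h,\bm w_h)+\|\bm\varphi_h\|_1^2+\tau\|\bm\varphi_h\|^2
+\|\D^-\bm\phi_h\|_{A_\D}^2\lesssim\rho^2\,\|\bm u_h\|_{A_\D}^2 .
\end{equation}
On quasi-uniform meshes, this estimate is uniform in $h$ and $\tau$.
\end{theorem}

\begin{proof}
Let $E$ and $R$ be the tensorizations of the pairs of Lemma \ref{lem:fold}. By
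Lemma \ref{lem:tensor}, the field $E\bm u_h$ is admissible and
$\D E\bm u_h=E\D\bm u_h$. It has zero mean by (iii), because both $E_0$ and $E_1$
act on each component of $\bm u_h$ (see Table \ref{tab}). Lemma \ref{lem:fourier}
therefore gives $E\bm u_h=\bm\varphi+\D^-\bm\psi$. By (ii) and
Lemma \ref{lem:tensor}, $R\bm\varphi$ and $R\bm\psi$ lie in $\bm X(\Omega)$, and
\begin{equation}\label{eq:folded}
\|R\bm\varphi\|+\|R\bm\psi\|_1\lesssim\|\bm u_h\|,\qquad
\|R\bm\varphi\|_1\lesssim\|\D\bm u_h\|.
\end{equation}
By (i), and since $R$ and the projectors commute with $\D^-$,
\[
\bm u_h=\Pi_h^\D RE\bm u_h=\Pi_h^\D R\bm\varphi+\D^-\Pi_h^{\D^-}R\bm\psi .
\]
Thus \eqref{eq:dec} holds with
\[
\bm\varphi_h=\Pi_h^{\grad}R\bm\varphi,\qquad
\bm w_h=\Pi_h^\D(R\bm\varphi-\bm\varphi_h),\qquad
\bm\phi_h=\Pi_h^{\D^-}R\bm\psi .
\]
From \eqref{eq:approx} and the $L^2$ bound for $\Pi_h^\D$ we obtain
\begin{gather*}
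\|\bm w_h\|+\|\bm\varphi_h\|\lesssim\|R\bm\varphi\|,\qquad
h^{-1}\|\bm w_h\|+\|\bm\varphi_h\|_1\lesssim\|R\bm\varphi\|_1,\\
\|\D^-\bm\phi_h\|=\|\Pi_h^\D\D^-R\bm\psi\|\lesssim\|R\bm\psi\|_1 .
\end{gather*}
With \eqref{eq:folded}, this is \eqref{eq:two}. Finally,
$s(\bm w_h,\bm w_h)\lesssim(\rho^2h^{-2}+\tau)\|\bm w_h\|^2$ by
\eqref{eq:basis}, and $\|\D^-\bm\phi_h\|_{A_\D}^2=\tau\|\D^-\bm\phi_h\|^2$.
So \eqref{eq:two} implies \eqref{eq:main}.
\end{proof}

For the three-dimensional $\dv$ problem, the potential $\bm\phi_h$ has to be
split as well. No second application of the theorem is needed, since $R\bm\psi$
already lies in $\bm X(\Omega)$. For
$\bm z_h=\sum_rd_r\bm v_r\in\bm V_h(\curl,\Omega)$, put
$s_0(\bm z_h,\bm z_h)=\sum_rd_r^2\|\curl\bm v_r\|^2$.

\begin{corollary}\label{cor:div}
Let $d=3$ and $\bm u_h\in\bm V_h(\dv,\Omega)$. With $\bm w_h$ and $\bm\varphi_h$
as above, there are $\bm z_h\in\bm V_h(\curl,\Omega)$ and
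$\bm\psi_h\in\bm X_h(\Omega)$ such that
\[
\bm u_h=\bm w_h+\Pi_h^{\dv}\bm\varphi_h+\curl\bm z_h+\curl\Pi_h^{\curl}\bm\psi_h
\]
and, for all $\tau>0$,
\[
s(\bm w_h,\bm w_h)+\|\bm\varphi_h\|_1^2+\tau\|\bm\varphi_h\|^2
+\tau s_0(\bm z_h,\bm z_h)+\tau\|\bm\psi_h\|_1^2
\lesssim\rho^2\|\bm u_h\|_{A_{\dv}}^2 .
\]
\end{corollary}

\begin{proof}
Put $\bm\psi_h=\Pi_h^{\grad}R\bm\psi$ and
$\bm z_h=\Pi_h^{\curl}(R\bm\psi-\bm\psi_h)$, so that
$\bm\phi_h=\bm z_h+\Pi_h^{\curl}\bm\psi_h$. By \eqref{eq:approx} and
\eqref{eq:folded}, $h^{-1}\|\bm z_h\|+\|\bm\psi_h\|_1\lesssim\|\bm u_h\|$. By
\eqref{eq:basis}, $s_0(\bm z_h,\bm z_h)\lesssim\rho^2h^{-2}\|\bm z_h\|^2$. The
other terms are bounded in \eqref{eq:main}.
\end{proof}

\begin{remark}
In \cite[Corollary 3.8]{EJR} the last term is written $\curl\bm\psi_h$, a field
that need not belong to $\bm V_h(\dv,\Omega)$. The matrix form of the
preconditioner in that paper uses $\curl\Pi_h^{\curl}\bm\psi_h$, as we do.
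\end{remark}

\subsection{Auxiliary Space Preconditioners}\label{sub:prec}

Let $\bm A_\D$ be the matrix of the energy inner product on
$\bm V_h(\D,\Omega)$, and $\bm S_\D$ its diagonal. Let $\bm H$ and $\bm M$ be the
$H^1$ and $L^2$ Gram matrices of $\bm X_h(\Omega)$, and $\bm P_\D$ the matrix of
$\Pi_h^\D$ on that space. If $\D=\curl$ or $d=2$, the potentials are scalar and
the preconditioner of \cite{EJR} is
\[
\bm B_\D=\bm S_\D^{-1}+\bm P_\D(\bm H+\tau\bm M)^{-1}\bm P_\D^T
+\tau^{-1}\bm G\bm L^{-1}\bm G^T .
\]
Here $\bm G$ and $\bm L$ represent $\D^-$ and the form $\|\D^-\phi_h\|^2$ on
$V_h(\D^-,\Omega)$, taken modulo constants in the natural case. If $\D=\dv$ and
$d=3$, it is
\[
\bm B_{\dv}=\bm S_{\dv}^{-1}+\bm P_{\dv}(\bm H+\tau\bm M)^{-1}\bm P_{\dv}^T
+\tau^{-1}\bm C\bigl(\bm S_0^{-1}+\bm P_{\curl}\bm H^{-1}\bm P_{\curl}^T\bigr)\bm C^T,
\]
where $\bm C$ and $\bm S_0$ represent $\curl$ and $s_0$ on $\bm V_h(\curl,\Omega)$.

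\begin{theorem}
In all these cases, $\kappa(\bm B_\D\bm A_\D)\lesssim\rho^2$ for every $\tau>0$.
On quasi-uniform meshes, the condition number is therefore bounded independently
of $h$ and $\tau$.
\end{theorem}

\begin{proof}
We apply Theorem \ref{th:abstract}, with one space for each summand of
$\bm B_\D$. Condition (ii) holds with $\eta\lesssim\rho^2$ by
Theorem \ref{th:main} or Corollary \ref{cor:div}. A bounded number of basis
functions are nonzero on each element, so the Cauchy--Schwarz inequality gives
\[
\|\bm w_h\|_{A_\D}^2\lesssim s(\bm w_h,\bm w_h),\qquad
\|\curl\bm z_h\|^2\lesssim s_0(\bm z_h,\bm z_h).
\]
Lemma \ref{lem:tensor} gives $\|\Pi_h^\D\bm\varphi_h\|\lesssim\|\bm\varphi_h\|$
and $\|\D\Pi_h^\D\bm\varphi_h\|\lesssim\|\bm\varphi_h\|_1$ on $\bm X_h(\Omega)$,
for both choices of $\D$. Together with
$\|\D^-\bm\phi_h\|_{A_\D}^2=\tau\|\D^-\bm\phi_h\|^2$, these bounds give
condition (i) with $\beta_i\lesssim1$ for every summand.
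\end{proof}

\section{An Example on Anisotropic Meshes}\label{sec:example}

This section is not needed for the proofs above. It shows that the factor
$\rho^2$ in \eqref{eq:main} is not a loss caused by our method. Take $d=3$,
$\D=\curl$ and essential boundary conditions. Fix $\tau>0$, a degree $p$, and
$h=1/N$ with $N\ge2$. In the directions $x_1$ and $x_2$, use uniform simple knots
of spacing $h$ and the same fixed projector $\Ph$. In the direction $x_3$, use
uniform simple knots of spacing $h/\rho$, where $\rho$ is a positive integer.
Then $\theta=1$ for every $\rho$.

\begin{proposition}\label{prop:example}
In this setting there are a nonzero field $\bm u_h$ and a constant $c>0$, both
independent of $\rho$, such that every decomposition \eqref{eq:dec} of $\bm u_h$
satisfies $s(\bm w_h,\bm w_h)\ge c\rho^2\|\bm u_h\|_{A_{\curl}}^2$.
\end{proposition}

\begin{proof}
Let $\Sp$, $\Sp^-$ and $\Qh$ refer to the spacing $h$. Since
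$\dim\Sp<\dim\Sp^-$, some nonzero $a\in\Sp^-$ is orthogonal to $\Qh\Sp$. It is
not constant, because $\Qh$ preserves integrals and $\Sp$ contains a $B$-spline.
Hence $b(x)=\int_0^x(a-\bar a)$ is a nonzero element of $\Sp$, and also of the
refined space in the direction $x_3$. Set
\[
\bm u_h=\bigl(0,\;b(x_1)a(x_2)b(x_3),\;0\bigr),\qquad
\ell(\bm v)=\int_\Omega(\partial_1v_2-\partial_2v_1)\,a(x_1)a(x_2)b(x_3)\,dx .
\]
The functional $\ell$ vanishes on discrete gradients. It also vanishes on
$\Pi_h^{\curl}\bm X_h(\Omega)$, since the $i$-th component of such a field lies
in $\Qh\Sp$ as a function of $x_i$, for $i=1,2$. Therefore
\[
\ell(\bm w_h)=\ell(\bm u_h)=\|b'\|^2\|a\|^2\|b\|^2>0 .
\]
By the inverse inequality in $x_1$ and $x_2$, the first two components of
$\bm w_h$ satisfy $\|w_1\|^2+\|w_2\|^2\ge c'$, with $c'>0$ independent of $\rho$.

Let $\bm v_r$ be a basis function of one of these two components. As a function
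of $x_3$, it lies in $H^1_0(0,1)$ and is supported in an interval of length at
most $(p+1)h/\rho$. Poincar\'e's inequality gives
$\|\bm v_r\|\lesssim(h/\rho)\|\partial_3\bm v_r\|\le(h/\rho)\|\curl\bm v_r\|$.
Summing over these basis functions and using their bounded overlap, we find
\[
c'\lesssim\sum_rc_r^2\|\bm v_r\|^2\lesssim(h/\rho)^2\,s(\bm w_h,\bm w_h).
\]
As $h$ and $\|\bm u_h\|_{A_{\curl}}$ do not depend on $\rho$, the claim follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

On the square and the cube, the Hiptmair--Xu decomposition for splines follows
from Parseval's identity and a univariate folding formula. One argument covers
both operators, both dimensions and both types of boundary conditions, and it
produces a splitting that is linear in $\bm u_h$ and independent of $\tau$. The
stability constant for the Jacobi smoother is $O(\rho^2)$, and this order is
attained for the three-dimensional $\curl$ problem with essential conditions.

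The argument relies on the product structure of $\Omega$, so it does not replace
the general theory on Lipschitz domains. Like the proof in \cite{EJR}, it gives
no uniformity in the spline degree. The degree enters only through the
univariate constants of Lemma \ref{lem:proj} and of the $B$-spline basis, since
$E$ and $R$ do not depend on it.

\end{document}
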